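# A SHORT PROOF OF THE REGRET LOWER BOUNDS FOR GAUSSIAN PROCESS BANDITS WITH SQUARED EXPONENTIAL KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Gaussian process bandits with the squared exponential (SE) kernel on any compact set $\mathcal X\subset\mathbb R^d$ with non-empty interior. Recent work shows that the cumulative regret is $\Omega(\sqrt{T(\ln T/\ln\ln T)^d})$, and that finding an $\epsilon$-optimal point with confidence $1-\delta$ takes $\Omega(\epsilon^{-2}(\ln\frac1\epsilon/\ln\ln\frac1\epsilon)^d\ln\frac1\delta)$ queries. We give a short, self-contained proof of both bounds, with their full dependence on the norm bound, the noise level and the confidence. We run the algorithm on the zero function. A dimension count then produces one polynomial times a Gaussian that has maximum one and is small, in mean square, where the algorithm looks. Lagrange's interpolation formula bounds its norm, and one change of measure finishes the proof. No bump functions, packings, eigenvalue estimates, optimal designs or information gain bounds are used.

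## 1 INTRODUCTION

In Gaussian process (GP) bandits, a learner uses noisy evaluations to maximize an unknown function whose norm in a reproducing kernel Hilbert space (RKHS) is at most $B$. For the SE kernel on $[0,1]^d$, the best cumulative regret lower bound was for years the $\Omega(\sqrt{T(\ln T)^{d/2}})$ of Scarlett et al. (2017). Its distance from the upper bounds grows with $d$.

The rate $\Omega(\sqrt{T(\ln T/\ln\ln T)^d})$ removes this dimension-dependent gap. Iwazaki (2026) proved it on the sphere, and we know of two proofs on Euclidean domains. Anonymous (2026) builds narrow bumps from prolate spheroidal wave functions (PSWFs), and obtains simple and cumulative regret bounds on every compact domain with non-empty interior. Ma & Scarlett (2026) prove a cumulative regret bound for general kernels, and specialize it to the hypercube using the sharp information gain estimate of Janz et al. (2026).

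This paper reproves the main theorems of Anonymous (2026) from a single crude property of the kernel: its RKHS contains a subspace of dimension $n^d$ on which the RKHS norm is at most $n^{2dn}$ times the supremum norm.

**Table 1:** Proofs of the lower bound for the SE kernel on Euclidean domains.

| | Hard instances | Origin of the rate |
|---|---|---|
| Anonymous (2026) | Translates of a PSWF bump, with localization and interference estimates | Slepian's eigenvalue asymptotics and a norm embedding |
| Ma & Scarlett (2026) | A family from a regularized $D$-optimal design on a finite approximation of the domain | The information gain lower bound of Janz et al. (2026) |
| This work | One function, from a dimension count | Lagrange's formula on an equispaced grid |

**Contributions**

- **A Short and Complete Proof:** The argument consists of two elementary lemmas and a change of measure. Beyond linear algebra, it uses only basic properties of RKHSs and of the KL divergence.
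- **Full Strength:** It covers every compact domain with non-empty interior and every $\delta\in(0,1/3)$, including the factor $\ln(1/\delta)$. One function and one event handle simple and cumulative regret together. The rates are those of Anonymous (2026), and our contribution is the proof.

## 2 RELATED WORKS

**Gaussian Process Bandits.** Srinivas et al. (2010) bounded regret in terms of the maximum information gain $\gamma_T$. Later algorithms attain $\sqrt{T\gamma_T}$ up to logarithmic factors (Valko et al., 2013; Camilleri et al., 2021; Li & Scarlett, 2022). For the SE kernel, Iwazaki (2026) showed that $\gamma_T=O((\ln T)^{d+1}(\ln\ln T)^{-d})$, and Janz et al. (2026) showed that this order is exact.

**Lower Bound Developments.** Scarlett et al. (2017) hide a bump in one of many cells and compare with the zero function. Cai & Scarlett (2021) obtained the $\ln(1/\delta)$ dependence. Iwazaki (2026) and Anonymous (2026) keep the cell framework and construct narrower bumps.

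The closest argument to ours is that of Ma & Scarlett (2026), which already dispenses with explicit bumps. They compare the zero function with multiples of $(M_\nu+\rho I)^{-1}k(z,\cdot)$, where $M_\nu$ is the second moment operator of an optimal design $\nu$. Our hard function is a finite-dimensional, unregularized analogue in which the algorithm's own distribution replaces $\nu$. In a related direction, Maiti et al. (2026) prove an $\Omega(D\epsilon^{-2}\ln\frac1\delta)$ bound for linear bandits on any compact action set spanning $\mathbb R^D$, $D\ge2$, with no constraint on the parameter norm.

**Origins of the Ingredients.** Each of our tools is known. The monomial expansion of the SE RKHS is described by Steinwart et al. (2006). It has been used before to bound RKHS norms through polynomial coefficients, for instance by Lin & Reimherr (2025). Lemma 5.2 is a classical fact about Christoffel functions (see Nevai, 1986), and amounts to the easy half of the theorem of Kiefer & Wolfowitz (1960). Choosing an alternative in a direction that the algorithm under-samples is standard for finite-armed and linear bandits (Soare et al., 2014; Lattimore & Szepesvári, 2020).

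## 3 PROBLEM FORMULATION AND STANDARD TOOLS

### 3.1 Problem Setup

Throughout, $\mathcal X\subset\mathbb R^d$ is compact with non-empty interior, and
$$k(x,\tilde x)=\exp\left(-\|x-\tilde x\|_2^2/\theta\right),\qquad \theta>0 .$$
Write $\mathcal H_k$ for the RKHS of $k$ on $\mathcal X$, $\mathcal H_k(\mathcal X,B)$ for its closed ball of radius $B>0$, and $\|g\|_\infty=\max_{x\in\mathcal X}|g(x)|$.

In round $t=1,\dots,T$, a possibly randomized algorithm uses its past observations to choose $x_t\in\mathcal X$. It receives $y_t=f(x_t)+\xi_t$, where the $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. It finally recommends $\hat x_T\in\mathcal X$. The simple and cumulative regrets are
$$r_T=\max_{\mathcal X}f-f(\hat x_T),\qquad R_T=\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big).$$
For an algorithm that makes no recommendation, set $\hat x_T=x_T$. Let $\mathbb P_f$ be the law of $(x_1,y_1,\dots,x_T,y_T,\hat x_T)$, and let $\mathbb P_0$ be this law when $f\equiv0$.

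### 3.2 Change of Measure

We use the following standard inequality (see Lattimore & Szepesvári, 2020, Chapters 14–15). Appendix E recalls its proof.

**Lemma 3.1** (Change of Measure). *For every algorithm, every $f\in\mathcal H_k$ and every event $\mathcal A$ with $\mathbb P_0(\mathcal A)>0$,*
$$\mathbb P_0(\mathcal A)\ln\frac1{\mathbb P_f(\mathcal A)}\le\ln2+\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E_0\big[f(x_t)^2\big].\tag{1}$$

## 4 MAIN RESULTS: LOWER BOUNDS ON COMPACT DOMAINS

Define
$$M(u):=\left(\frac{\ln u}{16\,d\,\ln\ln u}\right)^d .$$
There is a threshold $u_0$, depending only on $\mathcal X$, $d$ and $\theta$, for which the following three statements hold.

**Theorem 4.1** (Simple Regret). *Let $\delta\in(0,1/3)$ and $B/\epsilon\ge u_0$. If an algorithm satisfies $\mathbb P_f(r_T\le\epsilon)\ge1-\delta$ for all $f\in\mathcal H_k(\mathcal X,B)$, then*
$$T\ge\frac{\sigma^2}{16\epsilon^2}\,M\!\left(\frac B\epsilon\right)\ln\frac1\delta .$$

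**Theorem 4.2** (Cumulative Regret). *Let $\delta\in(0,1/3)$ and $B^2T/(\sigma^2\ln\frac1\delta)\ge u_0$. For every algorithm there is an $f\in\mathcal H_k(\mathcal X,B)$ such that, with probability greater than $\delta$,*
$$R_T\ge\frac14\sqrt{T\sigma^2\,M\!\left(\frac{B^2T}{\sigma^2\ln\frac1\delta}\right)\ln\frac1\delta}\,.$$

**Corollary 4.3** (Expected Regret). *Let $B^2T/\sigma^2\ge u_0$. For every algorithm there is an $f\in\mathcal H_k(\mathcal X,B)$ such that*
$$\mathbb E_f[r_T]\ge\frac1{16}\sqrt{\frac{\sigma^2}T\,M\!\left(\frac{B^2T}{\sigma^2}\right)},\qquad \mathbb E_f[R_T]\ge\frac1{16}\sqrt{T\sigma^2\,M\!\left(\frac{B^2T}{\sigma^2}\right)}.$$

These statements contain Theorems 4.1 and 4.2 and Corollaries 4.3 and E.1 of Anonymous (2026). The last factor $\ln\frac1\delta>1$ in Theorem 4.2 is omitted from the statement in that paper, although its proof also yields it.

## 5 PROOF OVERVIEW: ONE WEIGHTED POLYNOMIAL

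Let $x_0$ be an interior point of $\mathcal X$. Relabeling the points by $x\mapsto\sqrt{2/\theta}\,(x-x_0)$ turns $k$ into the SE kernel with parameter $2$, and changes neither norms nor regrets. We therefore assume from now on that
$$\theta=2\qquad\text{and}\qquad[0,s]^d\subset\mathcal X\ \text{ for some }s\in(0,1].$$
Put $n_0:=\max\{80,\,4/s^2\}$.

### 5.1 A Large Subspace of the SE RKHS

Let $w(x):=e^{-\|x\|_2^2/2}$, and define a space of functions on $\mathcal X$ by
$$V_n:=\{\,wp\;:\;p\text{ is a real polynomial of degree less than }n\text{ in each variable}\,\}.$$
A non-zero polynomial cannot vanish on a cube, so $\dim V_n=n^d$.

**Lemma 5.1** (Norm Comparison). *If $n\ge n_0$, then $V_n\subset\mathcal H_k$ and $\|g\|_{\mathcal H_k}\le n^{2dn}\|g\|_\infty$ for all $g\in V_n$.*

### 5.2 A Function That the Algorithm Overlooks

Among $D$ arms, some arm receives at most a $1/D$ share of the pulls. The next lemma is the same principle for a space of functions.

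**Lemma 5.2** (Dimension Count). *Let $V$ be a space of continuous functions on $\mathcal X$ of finite dimension $D\ge1$, and let $\mu$ be a Borel probability measure on $\mathcal X$. Then some $g\in V$ satisfies*
$$\max_{\mathcal X}g=\|g\|_\infty=1\qquad\text{and}\qquad\int g^2\,\mathrm d\mu\le\frac1D .$$

Both lemmas are proved in Appendix A. We apply them with $\mu$ describing the algorithm's queries and recommendation under $\mathbb P_0$, and take $f=2\epsilon g$. This gives the following result, proved in Appendix B.

**Proposition 5.3** (Hard Instance). *Let $\delta\in(0,1/3)$, $\epsilon>0$ and an integer $n\ge n_0$ satisfy*
$$\text{(a)}\quad 2\epsilon\,n^{2dn}\le B,\qquad\qquad\text{(b)}\quad 16\,T\epsilon^2\le\sigma^2n^d\ln\frac1\delta .$$
*Then for every algorithm there is an $f\in\mathcal H_k(\mathcal X,B)$ with $\mathbb P_f(r_T>\epsilon\text{ and }R_T>T\epsilon)>\delta$.*

### 5.3 Choice of the Degree

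Set
$$n(u):=\left\lfloor\frac{\ln u}{8d\ln\ln u}\right\rfloor,$$
and fix $u_0\ge16$ such that $n(u)\ge n_0$ for all $u\ge u_0$. For such $u$, the integer $n=n(u)$ satisfies
$$n^d\ge M(u)\qquad\text{and}\qquad n^{2dn}\le u^{1/4}.\tag{2}$$
The first inequality holds because $\lfloor y\rfloor\ge y/2$ for $y\ge1$. For the second, $n\le\ln u$ gives $2dn\ln n\le2dn\ln\ln u\le\frac14\ln u$. Substituting (2) into Proposition 5.3 proves the results of Section 4 (Appendices C and D).

## 6 DISCUSSION: COMPARISON WITH EARLIER PROOFS

**Why No Localization Is Needed.** A bump construction must confine the near-optimal set to one cell and control the sum of the tails of all translates. In Anonymous (2026), this requires Legendre polynomial estimates and a resolvent expansion of the prolate operator. Inequality (1), however, sees only a mean square under the query distribution, and Lemma 5.2 controls that quantity directly. The shape of $g$ never enters, so general domains need no separate argument. In exchange, our hard function is not drawn from an explicit finite list fixed before the algorithm. The theorems do not require such a list.

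**Why No Optimal Design Is Needed.** Ma & Scarlett (2026) use the optimality of their design to bound normalized features uniformly over a finite domain. They then pass to compact domains, convert effective dimension into information gain, and import the SE rate. Working with the algorithm's own distribution, we need only one point at which a function is at least its average. All the kernel-specific work is in Lemma 5.1. Their theorem applies to far more kernels than ours.

**Extension to Lower-Dimensional Domains.** Suppose that $\mathcal X\subset\mathbb R^m$ is compact and that its projection onto the first $d$ coordinates has non-empty interior. Normalize so that $\theta=2$ and the projection contains $[0,s]^d$, and let the polynomials in $V_n$ depend on those $d$ coordinates only. Every grid point $z$ in Appendix A.1 is the projection of a point of $\mathcal X$, so $|p(z)|\le\|g\|_\infty/\min_{\mathcal X}w$. This costs a constant factor in (4), which is absorbed by increasing $n_0$. The rest of the proof is unchanged. Taking $\mathcal X=\mathbb S^d$ recovers the lower bound rates of Iwazaki (2026) without spherical harmonics.

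## 7 CONCLUSION

The $(\ln T/\ln\ln T)^d$ term in the SE lower bounds has an elementary explanation. A norm budget of $n^{O(n)}$ times the reward scale admits every function of that scale in a space of dimension $n^d$. Such a space is, up to constants, at least as hard to optimize over as $n^d$ independent arms. We do not address the remaining dimension-independent logarithmic gap to the upper bounds.

## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system.

## REFERENCES

Anonymous. Closing the regret gap for Gaussian process bandits with squared exponential kernel. Under review at ICLR 2027, 2026.

Xu Cai and Jonathan Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. In *ICML*, 2021.

Romain Camilleri, Kevin Jamieson, and Julian Katz-Samuels. High-dimensional experimental design and kernel bandits. In *ICML*, 2021.

Shogo Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. In *ICML*, 2026. arXiv:2602.17940.

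David Janz, Arya Akhavan, and Alexandre B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

Jack Kiefer and Jacob Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Zihan Li and Jonathan Scarlett. Gaussian process bandit optimization with few batches. In *AISTATS*, 2022.

Haotian Lin and Matthew Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870, 2025.

Chenkai Ma and Jonathan Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

Arnab Maiti, Yunbei Xu, and Kevin Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

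Paul Nevai. Géza Freud, orthogonal polynomials and Christoffel functions. A case study. *Journal of Approximation Theory*, 48:3–167, 1986.

Jonathan Scarlett, Ilija Bogunovic, and Volkan Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *COLT*, 2017.

Marta Soare, Alessandro Lazaric, and Rémi Munos. Best-arm identification in linear bandits. In *NeurIPS*, 2014.

Niranjan Srinivas, Andreas Krause, Sham M. Kakade, and Matthias W. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

Ingo Steinwart, Don Hush, and Clint Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10):4635–4643, 2006.

Michal Valko, Nathaniel Korda, Rémi Munos, Ilias Flaounas, and Nello Cristianini. Finite-time analysis of kernelised contextual bandits. In *UAI*, 2013.

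## A PROOFS FOR THE HARD FUNCTION CONSTRUCTION

### A.1 Proof of Lemma 5.1

*Proof.* For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients. This is a norm, and $|pq|_1\le|p|_1|q|_1$. In multi-index notation, the exponential series gives
$$k(x,\tilde x)=w(x)w(\tilde x)e^{\langle x,\tilde x\rangle}=\sum_{\alpha\in\mathbb N_0^d}\frac{w(x)x^\alpha}{\sqrt{\alpha!}}\cdot\frac{w(\tilde x)\tilde x^\alpha}{\sqrt{\alpha!}} .$$
Hence $wx^\alpha\in\mathcal H_k$, with norm at most $\sqrt{\alpha!}$ (Lemma E.1). If every $\alpha_i<n$, then $\alpha!\le n^{dn}$. So each $g=wp\in V_n$ lies in $\mathcal H_k$, and
$$\|g\|_{\mathcal H_k}\le n^{dn/2}\,|p|_1.\tag{3}$$

Let $G=\{s/n,2s/n,\dots,s\}$, so that $G^d\subset\mathcal X$. Lagrange's formula, applied in each coordinate $x^{(i)}$, reads
$$p(x)=\sum_{z\in G^d}p(z)\prod_{i=1}^d\ \prod_{a\in G\setminus\{z^{(i)}\}}\frac{x^{(i)}-a}{z^{(i)}-a}.$$
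There are $n^d$ terms. In each, $|p(z)|=|g(z)|/w(z)\le e^{d/2}\|g\|_\infty\le2^d\|g\|_\infty$. Each of the $d(n-1)$ linear factors has $|\cdot|_1\le(1+a)/(s/n)\le2n/s$. Therefore
$$|p|_1\le(2n)^d\,(2n/s)^{d(n-1)}\,\|g\|_\infty\le(2n/s)^{dn}\,\|g\|_\infty.\tag{4}$$
Since $n\ge n_0$ gives $2/s\le\sqrt n$, inequalities (3) and (4) yield $\|g\|_{\mathcal H_k}\le n^{2dn}\|g\|_\infty$. □

### A.2 Proof of Lemma 5.2

*Proof.* It suffices to find a non-zero $h\in V$ with $\int h^2\,\mathrm d\mu\le\|h\|_\infty^2/D$, since one of $\pm h/\|h\|_\infty$ is then the required $g$.

If some non-zero $h\in V$ has $\int h^2\,\mathrm d\mu=0$, we are done. Otherwise $V$ has a basis $e_1,\dots,e_D$ that is orthonormal in $L^2(\mu)$. The function $\sum_je_j^2$ has integral $D$, so $S:=\sum_je_j(z)^2\ge D$ at some $z\in\mathcal X$. Take $h=\sum_je_j(z)e_j$. Then $h(z)=S$, and
$$\int h^2\,\mathrm d\mu=S=\frac{h(z)^2}S\le\frac{\|h\|_\infty^2}D.\qquad\square$$

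## B PROOF OF THE HARD INSTANCE BOUND (PROPOSITION 5.3)

*Proof.* Define a probability measure on $\mathcal X$ by
$$\mu(\cdot):=\frac12\,\mathbb P_0(\hat x_T\in\cdot)+\frac1{2T}\sum_{t=1}^T\mathbb P_0(x_t\in\cdot).$$
Take $g\in V_n$ from Lemma 5.2 and set $f:=2\epsilon g$. This is a deterministic function, since it depends on the algorithm only through the law $\mathbb P_0$. Its maximum is $2\epsilon$, and $\|f\|_{\mathcal H_k}\le B$ by Lemma 5.1 and (a).

Let
$$Q:=g(\hat x_T)^2+\frac1T\sum_{t=1}^Tg(x_t)^2,\qquad\mathcal A:=\{Q<1/4\}.$$
On $\mathcal A$ we have $g(\hat x_T)<1/2$ and, by Cauchy–Schwarz, $\frac1T\sum_tg(x_t)<1/2$. So on $\mathcal A$ the regrets for $f$ satisfy $r_T>\epsilon$ and $R_T>T\epsilon$. It remains to show that $\mathbb P_f(\mathcal A)>\delta$.

By the choice of $g$, we have $\mathbb E_0[Q]=2\int g^2\,\mathrm d\mu\le2/n^d$. Markov's inequality and $n\ge80$ give
$$\mathbb P_0(\mathcal A)\ge1-\frac8{n^d}\ge0.9,$$
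while (b) gives
$$\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E_0\big[f(x_t)^2\big]\le\frac{2\epsilon^2T}{\sigma^2}\,\mathbb E_0[Q]\le\frac{4\epsilon^2T}{\sigma^2n^d}\le\frac14\ln\frac1\delta .$$
If $\mathbb P_f(\mathcal A)\le\delta$, then (1) would imply $0.65\ln\frac1\delta\le\ln2$. This is false, because $\delta<1/3$ and $0.65\ln3>0.71>\ln2$. □

## C PROOFS OF THE MAIN LOWER BOUNDS

### C.1 Proof of Theorem 4.1

*Proof.* Let $u=B/\epsilon$ and $n=n(u)$. By (2), $2n^{2dn}\le2u^{1/4}\le u$, which is condition (a). The algorithm's guarantee rules out the conclusion of Proposition 5.3, so (b) must fail. Thus
$$16\,T\epsilon^2>\sigma^2n^d\ln\frac1\delta\ge\sigma^2M(u)\ln\frac1\delta.\qquad\square$$

### C.2 Proof of Theorem 4.2

*Proof.* Let $u=B^2T/(\sigma^2\ln\frac1\delta)$, $n=n(u)$ and $\epsilon=\frac B4\sqrt{n^d/u}$. Then (b) holds with equality. Condition (a) follows from $n^{d/2}\le n^{2dn}$ and (2):
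$$2\epsilon\,n^{2dn}\le\frac B2\cdot\frac{(n^{2dn})^2}{\sqrt u}\le\frac B2.\tag{5}$$
By Proposition 5.3, there is an $f\in\mathcal H_k(\mathcal X,B)$ for which, with probability greater than $\delta$,
$$R_T>T\epsilon=\frac14\sqrt{T\sigma^2n^d\ln\frac1\delta}\ge\frac14\sqrt{T\sigma^2M(u)\ln\frac1\delta}.\qquad\square$$

## D PROOF OF THE EXPECTED REGRET BOUNDS (COROLLARY 4.3)

*Proof.* Let $u=B^2T/\sigma^2$, $n=n(u)$, $\delta=1/4$ and $\epsilon=\frac B4\sqrt{n^d/u}=\frac14\sqrt{\sigma^2n^d/T}$. Condition (a) holds as in (5), and (b) holds because $\ln4>1$. Regrets are non-negative, so the function from Proposition 5.3 has $\mathbb E_f[r_T]\ge\epsilon/4$ and $\mathbb E_f[R_T]\ge T\epsilon/4$. Both claims now follow from $n^d\ge M(u)$. □

## E HELPER LEMMAS

For completeness, we prove the two textbook facts used above.

**Lemma E.1** (Features Have Norm at Most One). *If $k(x,\tilde x)=\sum_\beta\phi_\beta(x)\phi_\beta(\tilde x)$ on $\mathcal X\times\mathcal X$ for countably many real functions $\phi_\beta$, then each $\phi_\alpha$ lies in $\mathcal H_k$ and has norm at most one.*

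*Proof.* For a finite sum $h=\sum_jc_jk(\cdot,z_j)$, we have $\|h\|_{\mathcal H_k}^2=\sum_\beta\big(\sum_jc_j\phi_\beta(z_j)\big)^2$. So $h\mapsto\sum_jc_j\phi_\alpha(z_j)$ is a well-defined linear functional of norm at most one on a dense subspace of $\mathcal H_k$. Its Riesz representer $v$ has norm at most one and satisfies $v(z)=\langle v,k(\cdot,z)\rangle_{\mathcal H_k}=\phi_\alpha(z)$ for all $z\in\mathcal X$. □

*Proof of Lemma 3.1.* Given the past, $x_t$ and $\hat x_T$ have the same conditional laws under $\mathbb P_0$ and $\mathbb P_f$. The conditional laws of $y_t$ are $\mathcal N(0,\sigma^2)$ and $\mathcal N(f(x_t),\sigma^2)$, respectively. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_f)=\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E_0\big[f(x_t)^2\big].$$
With $a=\mathbb P_0(\mathcal A)$ and $b=\mathbb P_f(\mathcal A)$, the data processing inequality gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_f)\ge a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ge a\ln\frac1b-\ln2,$$
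where the last step uses that the binary entropy is at most $\ln2$. □
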